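# Fair Sum of Radii Parameterized by the Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Sum of Radii (FairSoR) asks to cover a metric space by $k$ balls of minimum total radius, taking a prescribed number of centers from each of $m$ demographic groups. The best known algorithm in general metrics has ratio $3+\varepsilon$ and is exponential in $k$. We ask what can be achieved when the only parameter is $m$. We give a randomized $(2+\varepsilon)$-approximation that meets every quota exactly and runs in $f(m,\varepsilon)\,n^{O(\log(1/\varepsilon))}$ time, however large $k$ is. This improves both the ratio and the parameter. Under the Parameterized Inapproximability Hypothesis, no ratio below 2 is achievable in $f(m)\,n^{O(1)}$ time, even in tree metrics.

## Introduction

Center-based clustering summarizes a dataset by a few of its points. In Sum of Radii (SoR), the summary consists of $k$ balls that cover the data, and its cost is their total radius. Charikar and Panigrahy (2004) gave the first constant approximation, and Buchem et al. (2024) reached $3+\varepsilon$. Grandoni, Gupta, and Yadav (2026a; 2026b) recently obtained a parameterized approximation scheme and then a PTAS. Feng et al. (2027) reduced the running time to $n^{O(\log(1/\varepsilon))}$.

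Chen et al. (2024) introduced FairSoR, in which each of $m$ groups supplies a prescribed number of the centers. They gave a $(3+\varepsilon)$-approximation that is fixed-parameter tractable (fpt) in $k$. However, a summary may need thousands of centers while the population has only a handful of groups. This suggests the following question.

*How well can FairSoR be approximated in fpt time when the parameter is the number of groups?*

The methods for SoR do not answer it. A dynamic program with one counter per group has $n^{\Theta(m)}$ states. A Lagrangian relaxation leaves $m$ fractional decisions, and the usual remedy of enumerating the largest balls then takes $n^{\Omega(m)}$ time. We show that this enumeration can be avoided at the price of a factor 2, and give evidence that the price is necessary.

### Related Work

Group quotas on centers were studied for $k$-center by Kleindessner, Awasthi, and Morgenstern (2019), and Jones, Nguyen, and Nguyen (2020) gave a fast 3-approximation based on matching. For FairSoR, the matroid algorithm of Inamdar and Varadarajan (2020) gives ratio $9+\varepsilon$. Gadekar (2026) extended the ratio $3+\varepsilon$ to outliers and other norms, and Banerjee et al. (2025) gave an approximation scheme in doubling metrics. All of these FairSoR algorithms are exponential in $k$. The polynomial-time algorithm of Bagheri Nezhad, Bandyapadhyay, and Chen (2025) concerns a different notion of fairness, which balances the members of each cluster.

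### Problems and Our Contributions

Let $(X,d)$ be a metric on $n\ge2$ points, partitioned into groups $X_1,\dots,X_m$. A ball $B=B(c,r)$ has a specified center $c\in X$ and radius $r(B)=r$. We write $B^{+s}=B(c,r+s)$ and call $B(c,(1+\varepsilon)r)$ the *expansion* of $B$. The group of a ball is the group of its center. The cost of a family of balls is its total radius.

**Definition 1.** *(FairSoR) Given quotas $0\le k_i\le|X_i|$ with sum $k\ge1$, find a minimum-cost cover of $X$ by balls with distinct centers, exactly $k_i$ of which lie in $X_i$ for each $i$.*

For a multiset $\mathcal B$ of balls, let $\chi(\mathcal B)\in\mathbb Z^m$ count its balls by group, and let $\chi_T=\sum_{i\in T}\chi_i$ for $T\subseteq[m]$. We call $\mathcal B$ *fair* if $\chi_i(\mathcal B)\le k_i$ for all $i$. It suffices to find a fair cover, since we can keep the largest ball at each center and fill the quotas with balls of radius zero.

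**Definition 2.** *(PIH; Lokshtanov et al. 2020) The Parameterized Inapproximability Hypothesis states that, for some $\gamma>0$, the following problem is not fpt in the number of variables. Given a system of binary constraints over a finite alphabet, distinguish the case that it is satisfiable from the case that every assignment violates at least a $\gamma$ fraction of the constraints.*

| FairSoR in general metrics | State-of-the-art | Our results |
|---|---|---|
| Ratio | $3+\varepsilon$ (Chen et al. 2024) | $2+\varepsilon$ |
| Parameter | $k$ | $m$ |
| Fpt($m$) lower bound | no constant gap known to us | $2-\varepsilon$, under PIH |

Table 1: Previous and new guarantees for fixed $\varepsilon$. Groups with quota zero can be merged, so we may assume $m\le k+1$.

**Our Results** Theorem 2 gives the algorithm and Theorem 3 the lower bound. The main new step finds substitutes for the large optimal balls using only polylogarithmically many choices per guess. Either a short list of points meets a large ball, which lets us make progress on that ball, or the large balls have many nearly disjoint alternatives. In the second case, two alternatives per ball release enough centers of the right groups to replace the originals.

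The other steps build on earlier ideas. The covering subroutine adapts the sampling scheme of Feng et al. (2027). The rounding of small balls extends the intersection-graph rounding of Grandoni, Gupta, and Yadav (2026b) from one budget to $m$. Radius profiles and exchange by matching are used as in Chen et al. (2024).

**Conventions** We take $\varepsilon\le1/20$ and aim at ratio $2+O(\varepsilon)$. To *guess* means to try every possibility and return the cheapest feasible outcome. The case $k=n$ is trivial, so assume $\mathrm{OPT}>0$.

Guess the largest optimal radius $r_{\max}$, put $u=\varepsilon r_{\max}/n$ and $\Lambda=\lceil7n^2/\varepsilon\rceil$, and replace $d$ by the metric $\min\{\lceil d/u\rceil,\Lambda\}$. The new optimum $W$ satisfies
$$W\le \mathrm{OPT}/u+n\le(1+\varepsilon)\mathrm{OPT}/u\le2n^2/\varepsilon .$$
Any solution of cost at most $3W<\Lambda$ is valid in the original metric once its radii are multiplied by $u$. Hence we assume that distances are integers at most $\Lambda$, and we guess $W$.

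A ball is *canonical* if its radius is the distance from its center to some point. There are at most $n^2$ canonical balls, and cheapest covers use only these.

## Sum of Radii with Weights and Labels

This section provides a covering subroutine that we will use twice. The density rule, the skipping of bad radii and the protection of balls are due to Feng et al. (2027). We give a full proof because we need weights, labels and restricted lists of balls. The use of local sparsity goes back to Gibson et al. (2010).

**Definition 3.** *A family is $\sigma$-sparse if, for all $x\in X$ and $R>0$, its balls of radius at most $R$ that meet $B(x,R)$ have total radius at most $\sigma R$. It is* sparse *if it is 10-sparse.*

**Observation 1.** *If a cover of a set is cheapest among the covers that use a subset of its centers, then it is 5-sparse.*

*Proof.* The balls in Definition 3 lie in $B(x,3R)$ and have centers in $B(x,2R)$. Any one of them, enlarged to radius $5R$, can replace them all. □

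Let $Y\subseteq X$ be the nonempty set to be covered. A *region* is a pair $(S,D)$, where $\emptyset\ne S\subseteq Y$ has diameter at most $D$ and the *scale* $D$ is a power of two. Put $\mu(S,r)=\max_{x\in S}|S\cap B(x,r)|$, with $\mu(\emptyset,r)=0$.

**Algorithm 1: Splitting a region $(S,D)$**

1. Set $q=2|S|/\mu(S,D/8)$, $\lambda=16\ln(2q^2)/D$ and $S'=S$.
2. While $\mu(S',D/8)\ge|S|/q^2$, perform the following *step*.
   - Choose $x\in S'$ attaining $\mu(S',D/8)$.
   - Draw an exponential variable $\xi$ of rate $\lambda$, and set $R=\min\{D/8+\xi,D/4\}$.
   - Output $(S'\cap B(x,R),D/2)$ and remove these points from $S'$.
3. If $S'\neq\emptyset$, output the *residual* region $(S',D)$.

There are at most $q^2$ steps. Only $\lfloor R\rfloor$ matters, so finite precision suffices.

We grow a tree from the root $(Y,2^{\lceil\log_2\Lambda\rceil})$. Each region with $D\ge1$ is split $\lceil4(2q^2)^{320}\rceil$ times independently. Each part of each split gets $\lceil\log_2(2q^2+2)\rceil$ copies, which are grown independently. The leaves have scale $1/2$ and are single points.

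**Lemma 1.** *The tree has size $(n\Lambda)^{O(1)}$.*

*Proof.* Let $\Phi(S,D)=2D\prod_{i=0}^3\mu(S,D/2^i)$, so $1\le\Phi\le4\Lambda n^4$. Passing to a part of scale $D/2$ multiplies $\Phi$ by at most $\mu(S,D/16)/(2|S|)\le1/q$. In the residual region, the factor with $i=3$ falls below $|S|/q^2=\mu(S,D/8)/(2q)$, and no factor grows. Thus a node has $q^{O(1)}$ children, each with potential smaller by a factor of at least $q\ge2$. □

For the analysis, fix a sparse cover $\mathcal O$ of $Y$. Assign each point of $Y$ to one ball containing it, and call the points assigned to a ball its *cluster*. Discard balls with empty clusters. Let $K=10^6$, and fix a power of two $\alpha<1$ so small that
$$K'=K(1+\log_2(1/\alpha))\quad\text{satisfies}\quad 40\alpha K'\le 1/50 .$$

At a region $(S,D)$, a ball of $\mathcal O$ is *tiny* if its radius is at most $\alpha D$. It *touches* $S$ if its cluster meets $S$, and *straddles* $S$ if its cluster also meets $Y\setminus S$.

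During a split, a tiny ball is *pending* if its cluster lies in the current $S'$. A pending ball is *protected* if its cluster is within distance $\alpha D$ of the cluster of a tiny ball that straddles $S$. A radius $R$ *reaches* a pending ball if $B(x,R)$ meets its cluster, and *cuts* it if $B(x,R)$ also misses part of the cluster.

A radius is *good* if it cuts no pending ball, or if all of the following hold:

- the pending balls it reaches have total radius at least $D/100$;
- it cuts at most 1000 of them;
- it cuts no protected ball.

A split is good if all its radii are good.

**Lemma 2.** *Along a path of good splits from the root, at most $K$ balls are cut at each scale, and each region is straddled by at most $K'$ tiny balls.*

*Proof.* The regions of scale $D$ on the path form a chain of residuals, in which each ball is reached at most once. By sparsity, the balls reached have total radius at most $10D$. Hence at most 1000 steps cut anything, which proves the first claim.

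A tiny ball that straddles $(S,D)$ was tiny at every ancestor. It was therefore cut at the last ancestor containing its whole cluster. Suppose two such balls were cut at scales $D_1>D_2\ge D/\alpha$. Their clusters are within distance $D\le\alpha D_2$, and the first ball straddled the region where the second was cut. The second was then protected, a contradiction. So these balls come from at most $1+\log_2(1/\alpha)$ scales. □

**Lemma 3.** *If all splits leading to a region are good, a split of that region is good with probability at least $\frac12(2q^2)^{-320}$.*

*Proof.* In a given step, a pending ball of radius $r$ is cut by an interval of radii of length at most $2r$. The radii that cut something while reaching total radius below $D/100$ therefore have measure at most $D/50$. Those that cut more than 1000 balls have measure at most $20D/1000$.

Every protected ball meets $B(c,2\alpha D)$ for the center $c$ of one of at most $K'$ tiny straddling balls. By sparsity, the radii that cut a protected ball have measure at most $40\alpha K'D\le D/50$. Thus the good radii in $[D/8,D/4]$ have measure greater than $D/16$.

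Consider an auxiliary process that chooses $R$ so that the good radii in $[D/8,R]$ have measure $\xi$, and gives up if this requires $R\ge D/4$. It gives up during the split with probability at most $q^2e^{-\lambda D/16}=1/2$.

At a good $R$, the density of the real step is $e^{-\lambda b}$ times that of the auxiliary step, where $b$ is the measure of the bad radii in $[D/8,R]$. Each of these bad radii cuts a ball that $R$ reaches. Since no ball is reached twice, the values of $b$ sum to at most $20D$ over the split. The real split is thus good with probability at least $\frac12e^{-20\lambda D}$. □

An *item* is a canonical ball with a nonnegative integer weight and at most one label from $[h]$. Given an integer budget $W'\le\Lambda$, a family of items is *admissible* if it costs at most $W'$ and repeats no label.

**Theorem 1.** *Given $Y$, $W'$ and a list of $M$ items, suppose that some sparse admissible family $\mathcal O$ covers $Y$. In $2^{O(h)}(nM)^{O(\log(1/\varepsilon))}$ time one can find, with probability at least $1/2$, an admissible family whose expansions cover $Y$ and whose weight is at most that of $\mathcal O$.*

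*Proof.* Call a node successful if it is a leaf, or has a good split in which every part has a successful copy. By induction, a node reached through good splits is successful with probability at least $1/2$. Indeed, given a good split, all of its at most $q^2+1$ parts have successful copies with probability at least $1/2$. By Lemma 3, the number of splits tried is then sufficient. Assume that the root is successful.

Let $t=K+K'+10/\alpha+20\lceil\log_2(1/\varepsilon)\rceil$. We keep a table entry for every node $(S,D)$, set $I$ of at most $t$ items already paid for, set of available labels, and budget. An entry buys a set $N$ of at most $t$ items. It may stop if the expansions of $I\cup N$ cover $S$. Otherwise it chooses a split, and for each part a copy and at most $t$ inherited items from $I\cup N$. The remaining labels and budget are distributed among the parts by successive convolution. We minimize the weight bought. This takes the claimed time, and every solution at the root with $I=\emptyset$ is admissible and covers $Y$ after expansion.

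It remains to exhibit a solution that buys only balls of $\mathcal O$, each at most once. We follow successful nodes. If the expansion of a ball touching $S$ covers $S$, we stop, buying that ball unless it is in $I$. This always happens at a leaf.

Otherwise all touching balls have radius below $D/\varepsilon$. Let $V$ consist of the touching balls that are not tiny, the tiny straddling balls, and the balls cut by the chosen good split. By sparsity, at most $10/\alpha$ touching balls have radius in $(\alpha D,D]$, and at most 20 have radius in $(2^{i-1}D,2^iD]$ for each $i\ge1$. Lemma 2 now gives $|V|\le t$. We buy $V\setminus I$ and pass to each part the balls of $V$ that touch it.

An inherited ball is non-tiny or straddling, so it is passed on again. A touching ball that is not inherited has its whole cluster in the region. Hence no ball is bought twice. □

By repetition and a union bound, we may assume below that every call to Theorem 1 whose hypothesis holds succeeds.

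## Fair Sum of Radii

Fix an optimal solution, which is 5-sparse by Observation 1. We first replace its large balls by balls that we can find, and then solve the remaining problem almost optimally.

**Lemma 4.** *Let $\rho_i=2^{-i}\varepsilon^3W/(1000m^5)$ for $0\le i<\lceil2/\varepsilon\rceil$. For some $\rho=\rho_i$, the number $h$ of optimal balls of radius greater than $\rho$ satisfies $h\rho\le\varepsilon W$.*

*Proof.* The thresholds smaller than a radius $r$ sum to at most $2r$. So the products $h\rho$ sum to at most $2W$ over all $i$. □

Guess $\rho$ and $h$. Both $h$ and $W/\rho$ are at most $2^{O(1/\varepsilon)}m^5$. Call these $h$ balls $B_j^*=B(c_j^*,r_j^*)$ *large*, let $W_{\rm big}$ be their cost, and call the other optimal balls *small*. For each $j$, guess the group of $c_j^*$ and the least multiple $r_j$ of $\rho$ with $r_j\ge r_j^*$.

**Definition 4.** *A family $\mathcal L$ is* completable *if $\mathrm{cost}(\mathcal L)\le\sum_{j=1}^h((2+\varepsilon)r_j+7\rho)$ and there is a sparse family $\mathcal R$ of canonical balls of radius at most $\rho$ such that $\mathcal L\cup\mathcal R$ is a fair cover of $X$ and $\mathrm{cost}(\mathcal R)\le W-W_{\rm big}+\rho$.*

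### The Large Balls

We search for a completable family through *states* $(\mathcal L,J,F)$. Here $\mathcal L$ holds the balls chosen so far, $J\subseteq[h]$ indexes the large balls still to be replaced, and $F\subseteq X$ holds the possible remaining centers. A state is *consistent* if, for some family $\mathcal S$ of small optimal balls:

1. $\mathcal L\cup\{B_j^*:j\in J\}\cup\mathcal S$ is a fair cover of $X$;
2. $F$ contains the centers of $\mathcal S$ and every $c_j^*$ with $j\in J$;
3. $\mathrm{cost}(\mathcal L)\le\sum_{j\notin J}(2r_j+7\rho)$.

The initial state $(\emptyset,[h],X)$ is consistent. If a consistent state has $J=\emptyset$, then $\mathcal L$ is completable. From now on, fix a consistent state with $J\ne\emptyset$. We first show that a single point of $F$ near a large ball lets us make progress.

**Lemma 5.** *Given $j\in J$ and $e\in F\cap B(c_j^*,r_j+3\rho)$, we can list at most $h+1$ states, one of which is consistent and does one of the following. Either it shrinks $J$ and keeps $F$, or it keeps $J$ and shrinks $F$ so that fewer groups occur in $F\cap B(c_j^*,r_j+3\rho)$.*

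*Proof.* Let $e\in X_i$ and $U=B(e,2r_j+6\rho)$. Then $U\supseteq B(c_j^*,r_j+3\rho)$. We guess which of the following cases applies.

- $U\cap X_i$ contains $c_j^*$ or the center of a ball of $\mathcal S$. Then $B(e,2r_j+7\rho)$ covers both that ball and $B_j^*$, and replaces them without increasing any group count. Add it to $\mathcal L$ and remove $j$ from $J$.
- $U\cap X_i$ contains $c_l^*$ for some $l\in J\setminus\{j\}$. Guess $l$, add $B(e,2r_j+6\rho+r_l)$ to $\mathcal L$, and remove $j$ and $l$ from $J$.
- Neither holds. Delete $U\cap X_i$ from $F$. Group $i$ then disappears from $F\cap B(c_j^*,r_j+3\rho)$. □

Call a point not covered by $\mathcal L$ *soft* if it is within distance $\rho$ of $F$, and *hard* otherwise. No ball of $\mathcal S$ contains a hard point, so the hard points are covered by $\{B_j^*:j\in J\}$.

We next estimate how many centers a ball saves by covering its soft points. Put
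$$\delta=\frac1{9h},\qquad\beta=\frac{\rho}{2^{m+1}h(1+\ln n)},\qquad L=\Big\lceil\frac W{\delta\beta}\Big\rceil+h+1,\qquad\eta=\frac\delta{hL}.$$
For a ball $A$, let $1_T(A)$ be 1 if its group belongs to $T$, and 0 otherwise.

**Lemma 6.** *For every ball $B$ and $T\subseteq[m]$, we can compute in polynomial time a set $Q=Q_T(B)$ of soft points of $B$, and a family of balls called* links, *such that:*

*(a) every ball $A$ satisfies $|A\cap Q|\le1_T(A)+r(A)|Q|/\beta$;*

*(b) every soft point of $B$ is joined by a possibly empty chain of intersecting links to a point of $Q$ or to a point whose group is outside $T$;*

*(c) the links cost at most $\beta(1+\ln n)$.*

*Proof.* Start with all soft points of $B$. While some canonical ball $A$ violates (a), make it a link and delete $|A\cap Q|-1_T(A)\ge1$ points of $A\cap Q$ from $Q$, breaking ties in a fixed order. At the end, (a) holds for canonical balls and hence for all balls.

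When a link is created, it contains either a surviving point of $Q$ or a center whose group is outside $T$. So (b) is maintained. A link that deletes $p$ points has radius less than $\beta p/|Q|$, and these quantities sum to at most $\beta\sum_{i=1}^n1/i$. □

The *type* of $B$ is the vector $(\lfloor\log_{1+\delta}|Q_T(B)|\rfloor)_{T\subseteq[m]}$, with $-\infty$ for empty sets. Algorithm 2 looks for many alternatives with the same types as the large balls.

**Algorithm 2: Collecting alternatives**

1. Guess the type of $B_j^*$ for each $j\in J$, and set $Z=\emptyset$.
2. For $s=1,\dots,L$, perform the following *round*.
   - For each $j\in J$, form the items with label $j$ and weight zero. They are the canonical balls $B$ with center in $F$, radius at most $r_j$, the group and type of $B_j^*$, and $B^{+2\rho}\cap Z=\emptyset$.
   - Use Theorem 1, with budget $W$, to find items $(B_j^s)_{j\in J}$ whose expansions cover the hard points. Fill unused labels arbitrarily. Stop if this fails.
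   - For each nonempty $Q=Q_T(B_j^s)$, add to $Z$ a set of $O(\eta^{-1}\log n)$ points of $Q$ that meets every ball containing at least $\eta|Q|$ points of $Q$.

The last set is found by the greedy hitting set algorithm, since balls define at most $n^2$ different point sets.

If some $(B_j^*)^{+2\rho}$ with $j\in J$ contains a point $z\in Z$, then $z$ is soft, and the point of $F$ nearest to $z$ can serve as $e$ in Lemma 5. Otherwise we say that $Z$ *misses* the large balls. In that case the large balls are items in every round, so all $L$ rounds succeed.

Let $\mathcal S_s$ consist of the balls of $\mathcal S$ that meet a ball of round $s$ but no ball of a later round. Let $\mathcal S_{s,j}\subseteq\mathcal S_s$ consist of those that meet $B_j^s$. Call round $s$ *cheap* if $\mathrm{cost}(\mathcal S_s)\le\delta\beta$. The families $\mathcal S_s$ are disjoint and cost at most $W$ in total, so at least $h+1$ rounds are cheap. Write $w_{j,T}=|Q_T(B_j^*)|$.

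**Lemma 7.** *If $Z$ misses the large balls, then $\chi_T(\mathcal S_{s,j})\ge(1-3\delta)w_{j,T}$ for every cheap round $s$, every $j\in J$ and every $T$.*

*Proof.* Let $Q=Q_T(B_j^s)$. Equality of types gives $|Q|\ge w_{j,T}/(1+\delta)$, and we may assume $Q\neq\emptyset$.

A point of $Q$ not covered by $\mathcal S_{s,j}$ lies in some $B_l^*$ with $l\in J$, or in a small ball that meets some $B_l^{s'}$ with $s'>s$. It therefore lies in $(B_l^*)^{+2\rho}$ or $(B_l^{s'})^{+2\rho}$. There are at most $hL$ such balls. Each avoids the points added to $Z$ in round $s$, so each contains fewer than $\eta|Q|$ points of $Q$.

Thus $\mathcal S_{s,j}$ covers at least $(1-\delta)|Q|$ points of $Q$. Summing Lemma 6(a) over this family gives
$$(1-\delta)|Q|\le\chi_T(\mathcal S_{s,j})+\delta|Q|.$$
The claim follows from $(1-2\delta)/(1+\delta)\ge1-3\delta$. □

One alternative per large ball thus releases almost enough centers. One further round will cover the hard points and make up the shortfall.

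**Lemma 8.** *If $Z$ misses the large balls, we can list at most $L^{h+1}m^h$ families, one of which is completable.*

*Proof.* Guess distinct cheap rounds $s_0$ and $s_j$ for $j\in J$. Let $x_j$ be the center of $B_j^{s_0}$.

*Releasing centers.* Form $\mathcal S'$ from $\mathcal S_{s_0}$ by omitting, for each $j$, one ball containing $x_j$ if there is one. Let
$$\mathcal F=\mathcal S'\cup\bigcup_{j\in J}\mathcal S_{s_j,j},$$
which is a disjoint union. We claim that
$$\chi_T(\mathcal F)\ge\sum_{j\in J}w_{j,T}\qquad\text{for all }T\subseteq[m].\tag{1}$$
Let $w=\max_jw_{j,T}$. If $3\delta w<1$, then Lemma 7 and integrality give $\chi_T(\mathcal S_{s_j,j})\ge w_{j,T}$ for each $j$. Otherwise these families fall short by at most $3\delta hw$ in total, while
$$\chi_T(\mathcal S')\ge(1-3\delta)w-h\ge(1-3\delta-3\delta h)w\ge3\delta hw.$$
This proves (1).

*Covering the soft points of the large balls.* Let $V$ be the set of soft points in $\bigcup_{j\in J}B_j^*$. Take the links of all pairs $(B_j^*,T)$ with $j\in J$. Call two points equivalent if they are equal or joined by a chain of these links, and consider the classes that meet $V$.

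By Lemma 6(b), such a class whose groups all belong to $T$ contains a point of some $Q_T(B_j^*)$. By (1), there are at most $\chi_T(\mathcal F)$ such classes. This is Hall's condition for matching the classes to distinct balls of $\mathcal F$ so that each class contains a point in the group of its partner. Cover each class by a ball centered at such a point.

The diameter of a class is at most twice the cost of its links. These balls therefore cost at most $2h2^m\beta(1+\ln n)=\rho$ in total. Let $\mathcal E$ be a cheapest cover of $V$ using a subset of their centers, each at most once. Then $\mathcal E$ is 5-sparse, $\mathrm{cost}(\mathcal E)\le\rho$, and $\chi(\mathcal E)\le\chi(\mathcal F)$.

*Replacing the large balls.* Add $(B_j^{s_j})^{+2\rho}$ to $\mathcal L$ for every $j\in J$. This ball has the group of $B_j^*$ and contains every ball of $\mathcal S_{s_j,j}$. Put $\mathcal R=(\mathcal S\setminus\mathcal F)\cup\mathcal E$. Then $\mathcal L\cup\mathcal R$ is fair. As a union of two 5-sparse families, $\mathcal R$ is sparse, and its radii and cost are as in Definition 4.

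Any point still uncovered is hard or belongs to a ball of $\mathcal S'$. In both cases it lies in one of the balls
$$P_j=B(x_j,(1+\varepsilon)r_j+2\rho),\qquad j\in J.$$
Each $x_j$ is already covered. It is not hard because $x_j\in F$, and if a ball of $\mathcal S_{s_0}$ contains it, then we kept such a ball in $\mathcal R$.

We cover the balls $P_j$ one at a time without increasing any group count. If a ball of $\mathcal L$ contains $x_j$, add $r(P_j)$ to its radius. Otherwise some $A\in\mathcal R$ contains $x_j$. Guess its group, and let $a$ be the point of that group nearest to $x_j$, so that $d(a,x_j)\le\rho$. The ball $B(a,r(P_j)+\rho)$ contains $P_j$, which contains $A$. Add this ball to $\mathcal L$ and delete $A$ from $\mathcal R$.

Each $j\in J$ has added at most $(2+\varepsilon)r_j+5\rho$ to the cost of $\mathcal L$, so $\mathcal L$ is completable. The families $\mathcal S,\mathcal F,\mathcal E,\mathcal R$ occur only in the analysis. Constructing $\mathcal L$ requires only the guessed rounds and groups. □

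**Lemma 9.** *In $2^{2^{O(m+1/\varepsilon)}}n^{O(\log(1/\varepsilon))}$ time we can compute a list that contains a completable family.*

*Proof.* At a state with $J=\emptyset$, output $\mathcal L$. At any other state, run Algorithm 2 for every guess of types, and output the families of Lemma 8 if all rounds succeed. Also recurse on the states of Lemma 5 for every $j\in J$ and $z\in Z$, taking $e$ to be the point of $F$ nearest to $z$.

At a consistent state, either a completable family is output or some child makes the progress described in Lemma 5. Such progress can occur at most $h(m+1)$ times, so we stop the recursion at that depth.

There are $O(h\log n)^{2^m}$ types, and both $L$ and $|Z|$ are at most $2^{O(m+1/\varepsilon)}(1+\ln n)^3$. The number of states and outputs is therefore at most $(2^{O(m+1/\varepsilon)}(1+\ln n))^a$ for an integer $a=2^{O(m+1/\varepsilon)}$. Since $x^a\le a!\,e^x$ for $x\ge0$, this is at most $2^{2^{O(m+1/\varepsilon)}}n$. □

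### The Small Balls

It remains to complete $\mathcal L$. Because the unknown completion has small radii, a bounded violation of the quotas can be repaired cheaply.

**Lemma 10.** *Let $k'\in\mathbb Z_{\ge0}^m$. Suppose that every center of a given family $\mathcal B$ is within distance $3\rho$ of a center of an unknown family $\mathcal R$ with $\chi(\mathcal R)\le k'$. Let $E=\sum_i\max\{0,\chi_i(\mathcal B)-k_i'\}$. In polynomial time we can achieve $\chi(\mathcal B)\le k'$ without uncovering any point, at extra cost at most $9m\rho E$.*

*Proof.* Take a maximal subfamily $\mathcal N$ of $\mathcal B$ whose centers are pairwise more than $6\rho$ apart. Their nearest centers in $\mathcal R$ are distinct. Bipartite matching therefore finds a point $a(B)$ within $3\rho$ of the center of each $B\in\mathcal N$, with at most $k'_i$ of these points in each $X_i$.

We use two operations. To *move* $B\in\mathcal N$, recenter it at $a(B)$ and add $3\rho$ to its radius. To *merge* $B\notin\mathcal N$, delete it and add $r(B)+9\rho$ to the radius of a ball of $\mathcal N$ whose original center was within $6\rho$ of its center.

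Suppose that group $i$ exceeds its quota. For every unmoved $B\in\mathcal N$, draw an arc from its group to that of $a(B)$, and let $T$ be the set of groups reachable from $i$. Some group in $T$ is below its quota or has a ball outside $\mathcal N$. Otherwise more than $\sum_{l\in T}k'_l$ balls of $\mathcal N$ would have their points $a(B)$ in groups of $T$.

Move the balls along a simple path to such a group. If that group was not below its quota, also merge one of its balls outside $\mathcal N$. This reduces $E$ by one at cost at most $3(m-1)\rho+9\rho\le9m\rho$. □

**Lemma 11.** *Given a completable family $\mathcal L$, we can extend it in $n^{O(\log(1/\varepsilon))}$ time to a fair cover at extra cost at most $W-W_{\rm big}+8\varepsilon W$.*

*Proof.* Let $Y$ be the set of uncovered points and $k'$ the vector of unused quotas. Let $\mathcal R$ be as in Definition 4, and guess $W'=\mathrm{cost}(\mathcal R)\le(1+\varepsilon)W$.

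*A fractional solution.* We use the averaging argument of Blackwell (1956). Start with $v=0\in\mathbb Z^m$, and let $v^+$ denote its positive part. Apply Theorem 1 to $Y$ with budget $W'$ and no labels. The items are the canonical balls of radius at most $\rho$, and a ball of group $i$ has weight $v_i^+$. Expand the returned balls and delete redundant ones.

This gives a cover $\mathcal C$ of $Y$ with at most $n$ balls, each meeting $Y$. The vector $y=\chi(\mathcal C)-k'$ satisfies $v^+\cdot y\le0$, so
$$\|(v+y)^+\|_2^2\le\|v^++y\|_2^2\le\|v^+\|_2^2+2n^2 .$$
Replace $v$ by $v+y$ and repeat $2n^2$ times. The average count of each group $i$ is then at most $k_i'+1$. By Carathéodory's theorem, the average count vector is a convex combination of the vectors of $m+1$ of the covers, say $\mathcal C_0,\dots,\mathcal C_m$. Their balls have radius at most $2\rho$ and cost at most $4mW$ together.

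*Separating the balls into blocks.* Put $\Delta=\varepsilon W/m$. Suppose that a chain of intersecting unprocessed balls joins a point $x$ to a point at distance more than $2\Delta$ from $x$. By averaging, for some $R\in[\Delta,2\Delta]$, at most $8mW/\Delta=8m^2/\varepsilon$ unprocessed balls meet both $B(x,R)$ and its complement. Put these balls into a family $\mathcal D$, and let the unprocessed balls inside $B(x,R)$ form a block.

The chain shows that the balls just processed cost at least $\Delta/2$. So this happens at most $8m^2/\varepsilon$ times, and $|\mathcal D|\le64m^4/\varepsilon^2$. When no such chain remains, make each remaining component of the intersection graph a block. Different blocks cover disjoint sets, each of diameter at most $4\Delta$.

*Rounding.* Consider the linear program in which each block chooses a convex combination of its restrictions of $\mathcal C_0,\dots,\mathcal C_m$. It minimizes the total cost subject to a count of at most $k'_i+1$ for each group $i$. Its value is at most $(1+\varepsilon)W'$, and a basic optimal solution has at most $m$ fractional blocks.

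Take the chosen balls in the integral blocks, all of $\mathcal D$, and one ball of radius $4\Delta$ centered at a point of $Y$ in each fractional block. This covers $Y$, because a point outside the balls of $\mathcal D$ has its covering balls from all the $\mathcal C_i$ in a single block.

The total excess is $E\le2m+|\mathcal D|\le66m^4/\varepsilon^2$. Every center is within $2\rho$ of $Y$, and hence within $3\rho$ of a center of $\mathcal R$. After applying Lemma 10, the cost is at most
$$(1+\varepsilon)W'+4m\Delta+2\rho|\mathcal D|+9m\rho E\le W'+6\varepsilon W+722m^5\rho/\varepsilon^2\le W'+7\varepsilon W.$$
Finally, $W'\le W-W_{\rm big}+\varepsilon W$. □

**Theorem 2.** *For every $0<\varepsilon\le1/2$, there is a randomized algorithm for FairSoR in general metrics that runs in $2^{2^{O(m+1/\varepsilon)}}n^{O(\log(1/\varepsilon))}$ time and returns a $(2+\varepsilon)$-approximation with probability at least $2/3$.*

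*Proof.* Apply Lemma 11 to every family listed by Lemma 9. By Lemma 4, a completable family costs at most
$$(2+\varepsilon)W_{\rm big}+10h\rho\le2W_{\rm big}+11\varepsilon W.$$
The best resulting cover therefore costs at most
$$W+W_{\rm big}+19\varepsilon W\le(2+19\varepsilon)W\le3W.$$
Returning to the original metric loses a factor $1+\varepsilon$. Dividing $\varepsilon$ by a constant at the start gives the theorem. □

## Hardness of Fair Sum of Radii

Only the large balls were charged twice above. We now show that this loss is necessary under PIH. The reduction combines a direct product with the standard encoding of an equality by two inequalities, familiar from lower bounds for multidimensional knapsack (Doron-Arad, Kulik, and Manurangsi 2024).

Take a system with $\nu$ variables, alphabet $\{1,\dots,q\}$ and a set $C$ of at most $\nu^2$ binary constraints. Fix $0<\varepsilon<1$, and choose $p$ with $(1-\gamma)^p<\varepsilon$. A *block* is a tuple $\sigma\in C^p$, and $N=|C|^p$ is the number of blocks. An *option* of $\sigma$ is an assignment to its variables that satisfies its $p$ constraints.

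For each block, create a root with one child per option, joined by unit edges. Join the roots in a path by edges of length $2N$. The roots form a group with quota zero. The option vertices form a group whose quota equals its size.

For each ordered pair of distinct blocks $\sigma,\tau$ and each variable $v$ they share, create a group $G_{\sigma,\tau,v}$ of leaves attached by unit edges:

- each option $a$ of $\sigma$ receives $a(v)$ leaves;
- each option $b$ of $\tau$ receives $q-b(v)$ leaves.

This group has quota $|G_{\sigma,\tau,v}|-q$. If a block has no option or a quota is negative, the system is unsatisfiable and we stop.

**Lemma 12.** *If the system is satisfiable, the optimum is at most $N$. If every assignment violates at least a $\gamma$ fraction of $C$, the optimum exceeds $(2-\varepsilon)N$.*

*Proof.* Given a satisfying assignment, place a unit ball at the corresponding option of every block. These balls cover all roots and exactly $q$ leaves of every $G_{\sigma,\tau,v}$. Making every uncovered point a center of radius zero meets all quotas.

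Conversely, consider a solution of cost less than $2N$, with radii rounded down to integers. No ball leaves its block. Each block costs at least 1 because its root is not a center. A block of cost exactly 1 has a single unit ball, centered at an option, and all its leaves not attached to that option are centers.

Suppose that $\sigma$ and $\tau$ both cost 1, use options $a$ and $b$, and share a variable $v$. Exactly $q$ points of $G_{\sigma,\tau,v}$ are not centers, so $a(v)+q-b(v)\ge q$. The group $G_{\tau,\sigma,v}$ gives the reverse inequality, and hence $a(v)=b(v)$.

The options of the blocks of cost 1 therefore extend to a single assignment that satisfies all their constraints. There are at most $(1-\gamma)^pN<\varepsilon N$ such blocks, and every other block costs at least 2. □

**Theorem 3.** *Under PIH, for no fixed $\varepsilon>0$ does FairSoR have a $(2-\varepsilon)$-approximation running in $f(m)\,n^{O(1)}$ time, even in tree metrics with positive quotas. The randomized form of PIH also excludes randomized algorithms.*

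*Proof.* Since $p$ is constant, the construction takes polynomial time, and $m\le2+\nu N^2$ is bounded by a function of $\nu$. By Lemma 12, such an algorithm would contradict PIH.

To make all quotas positive, add to each group a new leaf attached to a root by an edge of length $2N$, and increase its quota by one. Every solution of cost below $2N$ uses each new leaf as a center covering only itself. □

PIH was derived from the Exponential Time Hypothesis by Guruswami et al. (2024). As Feng et al. (2027) report that the latter has been refuted, we assume PIH directly. The reduction itself is unconditional.

## Conclusion

FairSoR admits a $(2+\varepsilon)$-approximation whose running time, for fixed $\varepsilon$, is fpt in the number of groups alone. Under PIH, the constant 2 is optimal. The loss comes from the few largest balls, while the rest of the solution is approximated almost exactly.

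We have not optimized the running time, whose constants are large. It remains open whether the dependence on $m$ can be made singly exponential, whether the exponent of $n$ can be made independent of $\varepsilon$, and whether the lower bound can be based on $\mathrm{FPT}\ne\mathrm W[1]$ alone.
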